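# Private Kernel and Random Feature Models at the Price of a Subsample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy a kernel or random feature model must give up for differential privacy, at each individual test point. We construct one $\epsilon$-differentially private predictor whose mean squared error at every test point is within an absolute constant of the optimal non-private risk from a random subsample of the data. The subsample has rate of order $\epsilon/\log(2+1/\tau)$, where $\tau$ is the noise level or the interpolation tolerance. The result holds for every bounded feature map and every set of inputs, and it does not depend on the number of features. Privacy is pure and protects both inputs and labels. For noiseless labels the algorithm runs in polynomial time: it perturbs the output of a matrix geometric mean of ridge problems. For noisy labels and Gaussian process regression we give an exponential-time variant. We also prove a converse, on average over the inputs, for every feature map and every design. For the Laplace kernel, a single released model nearly matches, at each test point, the best private estimator built for that point alone.

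## 1 Introduction

A kernel predictor is a combination of kernel functions centered at the training inputs, so publishing it publishes those inputs. Random features [25] replace it by a coefficient vector in a data-independent basis. For this reason they are the usual starting point for kernel learning under differential privacy (DP) [9, 26].

Liao, Needell, Schaeffer and Xue [18] took this approach to the over-parametrized regime. They add isotropic Gaussian noise to the min-norm interpolator, and they study privacy, generalization and the effect on different groups. Three issues remain.

- Their sensitivity bound holds with high probability over the inputs. Two nearly equal inputs with different labels make the interpolator arbitrarily large, so the bound does not cover all neighboring datasets.
- The privacy term in their error bound grows like $\sqrt N$, where $N$ is the number of features.
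- They leave open a theory of the trade-off between privacy, fairness and utility.

The last issue calls for more than an average error bound, because an average can hide a group that bears the whole cost of privacy. We therefore ask for a guarantee at every test point. Without privacy, the optimal risk at $x$ from the records in a set $S$ is the squared power function $P_S^2(x)$, also known as the posterior variance. We show that one $\epsilon$-DP predictor satisfies

$$\mathbb E|\hat f(x)-f(x)|^2\le C\,\mathbb E\,P_S^2(x)\qquad\text{for every }x,$$

where $S$ keeps each record with probability of order $\epsilon/\log(2+1/\tau)$. Thus privacy costs every part of the population at most the same factor in sample size.

### 1.1 Contributions

1. We give two purely private mechanisms that adapt their noise to the private inputs (Theorem 4). They need no assumption on the condition number, the leverage scores or the input distribution.
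2. We prove the pointwise bound for noiseless interpolation, Gaussian process regression and regression with a fixed target (Theorem 5). The noiseless case takes polynomial time. For random Fourier features, the bound holds with the power function of the exact kernel for all sufficiently large $N$ (Corollary 7).
3. We show that every group receives the guarantee of a subsample of its own records (Corollary 8). For the Laplace kernel, the guarantee is nearly optimal at all test points at once (Theorem 9).
4. We prove a converse for every design (Theorem 10), and we show that the order of the subsampling rate cannot be improved (Proposition 11).

### 1.2 Related work

**Private kernel models.** Excess risk bounds for private kernel and random feature models appear in [6, 9, 17, 26]. In particular, Lee, Park and Ahn [17] give minimax rates under eigenvalue assumptions. Such bounds control the average error under the training distribution. Hall, Rinaldo and Wasserman [13] add Gaussian process noise with a data-independent covariance. Smith, Zwiessele and Lawrence [28] adapt the noise to the inputs, but treat them as public. Private Gaussian process inference is also studied in [14, 19]. We know of no earlier mechanism that competes with the non-private risk at every test point for arbitrary private inputs.

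**Private linear models.** Nearly linear sample complexity is known for data with bounded leverage and residuals [8], and for Gaussian covariates [1]. Chen, Li, Rakhlin and Simchi-Levi [10] describe the design-dependent risk under approximate DP, up to polynomial factors in the dimension. Those factors exclude the over-parametrized regime. For consistent linear systems in $N$ variables, Kaplan et al. [15] satisfy all but $\tilde O(N^2/\epsilon)$ equations, and Moran and Yan [23] obtain a nearly linear dependence on $N$. Both use approximate DP.

**Fairness and privacy.** Disparate impact of private training was observed in [3] and analyzed through the excessive risk gap in [29]. Our guarantee does not equalize errors. It bounds the loss of effective sample size for all groups, without knowing the groups.

**Ideas we use.** The closest precursor is the parity learner of Kasiviswanathan et al. [16]. It subsamples the equations and returns a random solution, using the fact that one more equation at most doubles the probability of any solution. Over the reals that factor becomes polynomial in $1/\tau$. We reduce it to $2$ by subsample-and-aggregate [24], with the matrix geometric mean [4, 27] as the aggregator. Augmented vectors are used in [15], and Gaussian sampling with a data-dependent covariance appears in [5]. Our second algorithm uses a tilt in the manner of the exponential mechanism [21]. The choice of aggregator and the analysis of the tilt appear to be new.

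### 1.3 Paper Organization

Section 2 fixes the models and the benchmark. Section 3 gives the algorithms and their guarantees, Section 4 gives lower bounds, and Section 5 discusses limitations. The Appendix contains the two longer proofs.

## 2 Preliminaries

### 2.1 Notation

Norms of vectors are Euclidean, $e_i$ is a standard basis vector, and $\preceq$ is the Loewner order. We write $S\sim\mathrm{Sub}(p)$ if $S$ contains each element of $[m]=\{1,\dots,m\}$ independently with probability $p$.

The parameters $\epsilon,\tau>0$ are public. Throughout, $J$ is an integer and

$$J\ge\tfrac32\log_2(2+2\tau^{-2}),\qquad p=\tanh\frac{\epsilon}{2J}.\tag{1}$$

Note that $J\ge2$. For the smallest such $J$ and $\epsilon\le1$, the rate $p$ has order $\epsilon/\log(2+1/\tau)$.

### 2.2 Differential Privacy

Two datasets are neighbors if one is obtained by adding a record $(x,y)$ to the other.

**Definition 1 ([12]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\mathbb P(\mathcal M(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in O)$ for all neighbors $D,D'$ and all measurable sets $O$.

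Such a mechanism is $2\epsilon$-DP under replacement of a record.

### 2.3 Random Feature Model

Let $\phi:\mathcal X\to\mathbb R^N$ be any public feature map with $\|\phi(x)\|\le1$. For records $(x_i,y_i)$, $i\in[m]$, put $a_i=\phi(x_i)$, and let $A$ have rows $a_i^\top$. The inputs are fixed and arbitrary.

We say that $c^*\in\mathbb R^N$ *represents* a target $f$ if

$$\|c^*\|^2+\tau^{-2}\sum_{i=1}^m\big(f(x_i)-\langle a_i,c^*\rangle\big)^2\le1.\tag{2}$$

Any other public norm bound is handled by rescaling the labels. With $\xi\sim\mathcal N(0,I_m)$, we consider three models.

- **(M1) Interpolation.** $y_i=f(x_i)$, and $c^*$ represents $f$.
- **(M2) Gaussian process regression.** $y_i=\langle a_i,c^*\rangle+\tau\xi_i$, where $c^*\sim\mathcal N(0,I_N)$ is independent of $\xi$.
- **(M3) Regression with a fixed target.** $y_i=f(x_i)+\tau\xi_i$, and $c^*$ represents $f$.

The models are used only for accuracy. Privacy will hold for all datasets.

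Our main example is a shift-invariant kernel $k(x,x')=\mathbb E_{\omega\sim\rho}\cos\langle\omega,x-x'\rangle$ on $\mathbb R^d$, with reproducing kernel Hilbert space norm $\|\cdot\|_\rho$. Its random Fourier features are

$$\phi(x)=n^{-1/2}\big(\cos\langle\omega_l,x\rangle,\ \sin\langle\omega_l,x\rangle\big)_{l\in[n]},$$

where the $\omega_l\sim\rho$ are independent and $N=2n$.

### 2.4 The Non-private Benchmark

For $S\subseteq[m]$ and $a\in\mathbb R^N$, the squared regularized power function is

$$P_S^2(a)=a^\top\Big(I+\tau^{-2}\sum_{i\in S}a_ia_i^\top\Big)^{-1}a=\min_{\alpha\in\mathbb R^S}\Big\{\Big\|a-\sum_{i\in S}\alpha_ia_i\Big\|^2+\tau^2\|\alpha\|^2\Big\}.\tag{3}$$

It decreases as $S$ grows. We write $P_S^2(x)$ when $a=\phi(x)$. The last expression involves only inner products, so it also defines $P_S^2(x)$ for any kernel.

This is the optimal non-private risk for estimating $\langle a,c^*\rangle$ from the records in $S$. It equals the minimax squared error in (M1) [22] and the Bayes risk in (M2). In (M3) the minimax risk is at least $\frac45P_S^2(a)$ [11]. We use these facts only to interpret our bounds.

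For a random variable $X\ge0$, let $\mathsf m(X)=(\mathbb EX^{2/J})^{J/2}$. Since $2/J\le1$, this power mean is monotone, homogeneous and concave, and $\mathsf m(X)\le\mathbb EX$. Our benchmark is

$$V_q(a)=\mathsf m\big(P_S^2(a)\big)\le\mathbb E\,P_S^2(a),\qquad S\sim\mathrm{Sub}(q).$$

It discounts rare bad subsamples. If $\|a\|\le1$ and $\theta\ge\tau^2$, then

$$\mathbb P\big(P_S^2(a)>\theta\big)\le1/J\quad\Longrightarrow\quad V_q(a)\le4\theta.\tag{4}$$

Indeed, (1) gives $\theta^{-2/J}\le2^{4/3}$. Hence $V_q(a)\le(\theta^{2/J}+1/J)^{J/2}\le\theta\exp(2^{1/3})\le4\theta$.

### 2.5 Geometric Means of Matrices

For positive definite $X,Y$ and $t\in[0,1]$, let

$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}=X(X^{-1}Y)^t.$$

Given positive definite $M_1,\dots,M_J$, put $G_1=M_1$ and $G_j=G_{j-1}\#_{1/j}M_j$. Define $\mathcal G(M_1,\dots,M_J)=G_J$. The following properties are classical [4, 27].

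**Lemma 2.** Let $G=\mathcal G(M_1,\dots,M_J)$.

(a) $G$ is increasing in each $M_j$ in the Loewner order.

(b) $\det G=\prod_j(\det M_j)^{1/J}$.

(c) For every $v$, we have $v^\top Gv\le\prod_j(v^\top M_jv)^{1/J}$ and $v^\top G^{-1}v\le\prod_j(v^\top M_j^{-1}v)^{1/J}$.

(d) $\mathcal G$ respects direct sums. If $M_jv=v$ for all $j$, then $Gv=v$.

*Proof.* By induction it suffices to prove the versions for $X\#_tY$ with weights $1-t$ and $t$. Parts (b) and (d) follow from the definition.

The Loewner–Heinz theorem states that $Y\mapsto Y^t$ is increasing for $t\in[0,1]$. Together with $X\#_tY=Y\#_{1-t}X$, this gives (a).

For (c), write $X=C^\top C$ and $Y=C^\top DC$ with $D$ diagonal. Then $X\#_tY=C^\top D^tC$, and Hölder's inequality gives the first bound. The second follows from $(X\#_tY)^{-1}=X^{-1}\#_tY^{-1}$. ∎

## 3 Main Results

### 3.1 Algorithms

Both algorithms attach a vector $b_i\in\mathbb R^r$ with $\|b_i\|^2\le1+\tau^2$ to each record, and set $v_i=(a_i,-b_i)$. For a tuple $T=(S_1,\dots,S_J)$ of subsets of $[m]$, define

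$$M_j=I_{N+r}+\tau^{-2}\sum_{i\in S_j}v_iv_i^\top,\qquad M_T=\mathcal G(M_1,\dots,M_J).$$

Completing the square in $c\in\mathbb R^N$ defines matrices $H_T,R_T,W_T$ by

$$(c,z)^\top M_T(c,z)=(c-R_Tz)^\top H_T(c-R_Tz)+z^\top W_Tz.\tag{5}$$

Thus $H_T$ is the upper left block of $M_T$, and $W_T$ is its Schur complement. Let $\Pi$ be the law of $T$ when the $S_j\sim\mathrm{Sub}(p)$ are independent. The tuple $T$ is never released.

> **Algorithm 1. Private interpolation**
>
> 1. Clip each label to $[-1,1]$. Set $r=1$ and $b_i=y_i$.
> 2. Draw $T\sim\Pi$ and compute $H_T,R_T,W_T$.
> 3. Draw independent $g\sim\mathcal N(0,I_N)$ and $\zeta\sim\chi^2_3$.
> 4. Return $\hat c=R_T+\sqrt{W_T/\zeta}\;H_T^{-1/2}g$.

If every $S_j$ equals $[m]$, then $R_T$ is the ridge solution, which tends to the min-norm interpolator as $\tau\to0$. So Algorithm 1 is an output perturbation method, like that of [18].

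All the $M_j$ equal the identity on the orthogonal complement of $\mathrm{span}(a_i)\times\mathbb R$. The algorithm therefore needs $O(Nm^2)$ arithmetic operations and $O(J)$ products and eigendecompositions of matrices of order at most $m+1$. We assume exact real arithmetic.

> **Algorithm 2. Private regression**
>
> 1. Set $r=N+m$, $b_i=(a_i,\tau e_i)$ and $z=(0,y/\tau)$.
> 2. Draw $T$ with probability proportional to $\Pi(T)\exp\big(-\tfrac14z^\top(W_T-I)z\big)$.
> 3. Return $\hat c\sim\mathcal N(R_Tz,\,2H_T^{-1})$.

The *shifted* Algorithm 2 first draws $u\sim\mathcal N(0,I_N)$. It runs Algorithm 2 on the labels $y_i+\langle a_i,u\rangle$ and subtracts $u$ from the output. A direct implementation of step 2 takes exponential time.

### 3.2 Privacy Guarantee

Write $T\lessdot T'$ if $T'$ is obtained from $T$ by adding one index to one of the sets. Such a change can affect $M_T$ in many directions. The next lemma bounds its total effect, independently of the dimension.

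**Lemma 3.** If $T\lessdot T'$, then $M_T\preceq M_{T'}$, $H_T\preceq H_{T'}$, $W_T\preceq W_{T'}$, and

$$\frac{\det H_{T'}}{\det H_T}\cdot\frac{\det W_{T'}}{\det W_T}\le2^{2/3}.$$

*Proof.* One matrix $M_j\succeq I$ increases by $\tau^{-2}v_iv_i^\top$. Its determinant is multiplied by

$$1+\tau^{-2}v_i^\top M_j^{-1}v_i\le2+2\tau^{-2}.$$

By Lemma 2(a,b) and (1), $M_T$ increases and its determinant is multiplied by at most $2^{2/3}$. The block $H_T$ increases with $M_T$. So does $W_T$, since $z^\top W_Tz$ is the minimum of (5) over $c$. Finally, $\det M_T=\det H_T\det W_T$. ∎

**Theorem 4 (Privacy).** Algorithm 1, Algorithm 2 and the shifted Algorithm 2 are $\epsilon$-DP.

*Proof.* Let $D'$ be $D$ with one record added. Suppose that functions $g_T\ge0$ depend only on the records used in $T$, and that $g_{T'}\le2g_T$ whenever $T\lessdot T'$. Under $\Pi$, the new record enters a $\mathrm{Binomial}(J,p)$ number of sets, independently of the other records. Hence, pointwise,

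$$(1-p)^J\,\mathbb E^{D}_\Pi g_T\le\mathbb E^{D'}_\Pi g_T\le(1+p)^J\,\mathbb E^{D}_\Pi g_T.\tag{6}$$

By (1), $\big(\frac{1+p}{1-p}\big)^J=e^\epsilon$.

*Algorithm 1.* Given $T$, the output has the multivariate Student density

$$g_T(c)=C_N(\det H_T)^{1/2}\,W_T^{3/2}\,\big[(c,1)^\top M_T(c,1)\big]^{-(N+3)/2},$$

where $C_N$ depends only on $N$. When $T\lessdot T'$, the last factor decreases. Both ratios in Lemma 3 are at least $1$, so the remaining factors grow by at most $(2^{2/3})^{3/2}=2$. The output density is $\mathbb E_\Pi g_T$, and (6) proves the claim.

*Algorithm 2.* Put

$$g_T(c)=(4\pi)^{-N/2}(\det H_T)^{1/2}\exp\Big(-\tfrac14\big[(c,z)^\top M_T(c,z)-\|z\|^2\big]\Big).\tag{7}$$

A record not used in $T$ adds one coordinate on which every $M_j$ is the identity. By Lemma 2(d), it does not change $g_T$. Lemma 3 gives $g_{T'}\le2g_T$.

By (5), $\int g_T=\exp(-\frac14z^\top(W_T-I)z)$. The output density is therefore $\mathbb E_\Pi g_T/Z_D$, where $Z_D=\mathbb E_\Pi\int g_T$. Since $\int g_{T'}\le\int g_T$, we have

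$$(1-p)^JZ_D\le Z_{D'}\le Z_D.$$

With (6), the ratio of the two output densities lies in $[e^{-\epsilon},e^\epsilon]$.

For the shifted version, condition on $u$. The shift acts on each record separately, so it maps neighbors to neighbors. ∎

### 3.3 Generalization Error

**Theorem 5 (Pointwise error).** For every feature map, every set of inputs and every $a\in\mathbb R^N$,

$$\mathbb E\langle a,\hat c-c^*\rangle^2\le\begin{cases}4\,V_p(a)&\text{for Algorithm 1 in (M1)},\\ 8\,V_{p/2}(a)&\text{for Algorithm 2 in (M2)},\\ 30\,V_{p/2}(a)&\text{for the shifted Algorithm 2 in (M3)}.\end{cases}$$

The algorithms do not know $a$. One release therefore serves all test points, including those outside the support of the data. It also serves derivatives, integrals and other linear functionals.

The proof rests on a deterministic estimate. Define $\Gamma_T(a)=\prod_jP_{S_j}^2(a)^{1/J}$. If the $S_j\sim\mathrm{Sub}(q)$ are independent, then

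$$\mathbb E\,\Gamma_T(a)^2=V_q(a)^2,\qquad\mathbb E\,\Gamma_T(a)\le V_q(a).\tag{8}$$

**Lemma 6.** Suppose that $U\in\mathbb R^{N\times r}$ and $Q\in\mathbb R^{m\times r}$ satisfy

$$b_i=U^\top a_i+\tau Q^\top e_i\quad(i\in[m]),\qquad U^\top U+Q^\top Q\preceq I.$$

Then $I\preceq W_T\preceq2I$ for every $T$. Moreover, for every $a$,

$$a^\top H_T^{-1}a+\big\|W_T^{-1/2}(R_T-U)^\top a\big\|^2\le2\,\Gamma_T(a).\tag{9}$$

*Proof.* Lemma 2(a) gives $M_T\succeq I$, and hence $W_T\succeq I$. Since $\langle v_i,(Uz,z)\rangle=-\tau(Qz)_i$, each $j$ satisfies

$$(Uz,z)^\top M_j(Uz,z)\le\|Uz\|^2+\|z\|^2+\|Qz\|^2\le2\|z\|^2.$$

By Lemma 2(c) the same bound holds for $M_T$. Thus $W_T\preceq2I$.

Let $\tilde a=(a,-U^\top a)$. Then

$$\langle\tilde a,(c,z)\rangle=a^\top(c-R_Tz)+a^\top(R_T-U)z.$$

Computing the dual norm in the coordinates of (5) shows that the left side of (9) equals $\tilde a^\top M_T^{-1}\tilde a$. By Lemma 2(c), it is enough to prove $\tilde a^\top M_j^{-1}\tilde a\le2P_{S_j}^2(a)$.

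Take $\alpha\in\mathbb R^m$ supported on $S_j$, and put $h=a-\sum_i\alpha_ia_i$. Then

$$\tilde a-\sum_i\alpha_iv_i=\big(h,\ -U^\top h+\tau Q^\top\alpha\big).$$

The matrix $[U^\top\ Q^\top]$ is a contraction, so the second component has squared norm at most $\|h\|^2+\tau^2\|\alpha\|^2$. Identity (3), applied to the vectors $v_i$, now gives

$$\tilde a^\top M_j^{-1}\tilde a\le2\big(\|h\|^2+\tau^2\|\alpha\|^2\big).$$

Minimizing over $\alpha$ completes the proof. ∎

*Proof of Theorem 5.* Consider (M1). Clipping the labels preserves (2), because $|\langle a_i,c^*\rangle|\le1$. So Lemma 6 applies with $U=c^*$ and $Q=(y-Ac^*)/\tau$. Since $\mathbb E[1/\zeta]=1$,

$$\mathbb E\big[\langle a,\hat c-c^*\rangle^2\mid T\big]=\langle a,R_T-c^*\rangle^2+W_T\,a^\top H_T^{-1}a\le2W_T\Gamma_T(a)\le4\Gamma_T(a).$$

Now apply (8).

In (M2) and (M3), the tuple $T$ depends on the labels, which creates a selection bias. The Appendix controls this bias and proves the two remaining bounds. ∎

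**Example.** Index the coordinates by $0,\dots,s$. Take the $2s$ feature vectors $e_l/2$ and $(e_l+e_0)/2$ for $l\in[s]$. A guarantee that allows $N/\epsilon$ violated equations is empty here when $\epsilon\le\frac12$. However, $P_S^2(e_0)\le8\tau^2$ as soon as $S$ contains a complete pair. By (4), Algorithm 1 recovers $c_0^*$ with mean squared error at most $128\tau^2$ when $s\ge p^{-2}\ln J$. It is told neither the pairs nor the coordinate of interest.

We next pass from random features to the exact kernel. The proof is in the Appendix.

**Corollary 7 (Over-parametrized random features).** Let $\tau\le1$ and $\|f\|_\rho^2\le\frac12$. Use random Fourier features with any number of frequencies

$$n\ge24\,m\tau^{-2}\ln(2m^2\tau^{-2}),$$

and let $\hat f(x)$ be $\langle\phi(x),\hat c\rangle$ clipped to $[-1,1]$. For noiseless labels, Algorithm 1 satisfies

$$\mathbb E|\hat f(x)-f(x)|^2\le20\,V_p(x)\qquad\text{for every }x\in\mathbb R^d.$$

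Here $V_p$ is computed with the exact kernel $k$, and the expectation includes the frequencies. For labels with $\mathcal N(0,\tau^2)$ noise, the shifted Algorithm 2 has error at most $72\,V_{p/2}(x)$.

In particular, neither guarantee deteriorates as more features are added.

### 3.4 Fairness Guarantee

A group may be any set of records, together with any test distribution. Groups may overlap and may be chosen after the mechanism has been fixed.

**Corollary 8.** In the noiseless setting of Corollary 7, every $G\subseteq[m]$ and every probability measure $\mu_G$ satisfy

$$\mathbb E\|\hat f-f\|^2_{L^2(\mu_G)}\le20\int\mathbb E\,P^2_{S\cap G}(x)\,d\mu_G(x),\qquad S\sim\mathrm{Sub}(p).$$

*Proof.* Integrate Corollary 7 and use $V_p(x)\le\mathbb EP_S^2(x)\le\mathbb EP_{S\cap G}^2(x)$. ∎

The right side does not involve the group's share of the population or the inputs of any other group. The same argument applies in the noisy models.

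A private mechanism might still serve one group better by neglecting the others. For the Laplace kernel, the possible gain is limited to logarithmic factors in sample size. Let $h_j(x)$ be the minimum of $1$ and the distance from $x$ to its $j$th nearest input, with $h_j(x)=1$ for $j>m$.

**Theorem 9 (Simultaneous optimality).** Let $k(x,x')=e^{-\|x-x'\|}$ and $\epsilon\le1$, and let the labels be noiseless. The following hold for all inputs and all $x\in\mathbb R^d$.

(a) In the setting of Corollary 7, Algorithm 1 satisfies

$$\mathbb E|\hat f(x)-f(x)|^2\le160\,h_{\lceil p^{-1}\ln J\rceil}(x)+80\tau^2.$$

(b) Every $\epsilon$-DP estimator, even one designed for these inputs and this $x$, satisfies

$$\sup_{\|f\|_\rho^2\le1/2}\mathbb E|\hat f(x)-f(x)|^2\ge c_d\,h_{\lceil1/\epsilon\rceil}(x),$$

where $c_d>0$ depends only on $d$.

For $\tau=1/m$ and the smallest $J$, the index in (a) is $O(\epsilon^{-1}\log m\log\log m)$.

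*Proof.* (a) Let $j=\lceil p^{-1}\ln J\rceil$. We may assume $h_j(x)<1$. With probability at least $1-1/J$, the set $S$ contains one of the $j$ nearest inputs. Giving that input weight $1$ in (3) shows $P_S^2(x)\le2h_j(x)+\tau^2$. Apply (4) and Corollary 7.

(b) Let $h=h_{\lceil1/\epsilon\rceil}(x)$, and assume $h>0$. The density of $\rho$ is proportional to $(1+\|\omega\|^2)^{-(d+1)/2}$, so $\|\cdot\|_\rho$ is a multiple of the Sobolev norm of order $(d+1)/2$.

Fix a smooth $\psi$ supported in the open unit ball, with $\psi(0)=1$. By scaling, there is $\gamma_d>0$ such that

$$f_\pm=\pm\gamma_d\sqrt h\,\psi\big((\cdot-x)/h\big)$$

have $\|f_\pm\|_\rho^2\le\frac12$ for every $h\le1$.

Fewer than $1/\epsilon$ inputs lie at distance less than $h$ from $x$. Deleting them from the dataset of $f_+$ or of $f_-$ gives the same dataset $D_0$. By privacy,

$$\frac12\sum_\pm\mathbb E_{f_\pm}\big(\hat f(x)\mp\gamma_d\sqrt h\big)^2\ge\frac1{2e}\sum_\pm\mathbb E_{D_0}\big(\hat f(x)\mp\gamma_d\sqrt h\big)^2\ge\frac{\gamma_d^2h}{e}.$$

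This proves (b). ∎

## 4 Lower Bounds

We now show that, averaged over the inputs, subsampling is also necessary for every design. Put $L=\ln(1+\tau^{-2})$ and

$$\Lambda(q)=\frac1m\sum_{i=1}^m\mathbb E_{S\sim\mathrm{Sub}(q)}\ln\Big(1+\frac{P_S^2(x_i)}{\tau^2}\Big)\in[0,L].$$

Up to a constant factor, this is the average number of digits by which non-private prediction from a subsample falls short of accuracy $\tau$. Its private counterpart is

$$\Lambda^{\rm DP}(\epsilon)=\inf_{\epsilon\text{-DP}}\ \frac1m\sum_{i=1}^m\ln\Big(1+\frac{\mathcal E_i}{\tau^2}\Big),\qquad\mathcal E_i=\mathbb E\big(\hat f(x_i)-\langle a_i,c^*\rangle\big)^2.$$

In (M1), $\mathcal E_i$ denotes the supremum of this error over the model. The infimum allows arbitrary predictors $\hat f$.

**Theorem 10 (Privacy versus subsampling).** Fix any feature map, any inputs, any $q\in(0,1]$ and any $J,p$ satisfying (1). In (M2),

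$$\Lambda(q)-\frac{2\epsilon}q\le\Lambda^{\rm DP}(\epsilon)\le\Lambda(p/2)+\frac{L^2}{4J}+\ln8.$$

In (M1) the same bounds hold after subtracting $\ln(9m)$ from the left side.

Two choices of parameters are instructive when $\epsilon\le1\le L$.

- With $q=\epsilon$ and $J\asymp L^2$, both additive errors in (M2) are absolute constants.
- With $q=t\epsilon/L\le1$ and $J\asymp tL$, both are $O(1+L/t)$. The two subsampling rates are then within a factor $O(t)$ of $\epsilon/L$.

*Proof.* For the upper bound, put $X=\ln(1+P_S^2(x_i)/\tau^2)\in[0,L]$, with $S\sim\mathrm{Sub}(p/2)$. Theorem 5 gives $\mathcal E_i\le8V_{p/2}(x_i)$ in both models. Superadditivity of $\mathsf m$ and Hoeffding's lemma give

$$1+\mathcal E_i/\tau^2\le8\,\mathsf m(e^X)\le8\exp\Big(\mathbb EX+\frac{L^2}{4J}\Big).$$

For the lower bound we use the standard information bound for pure DP [20]. The output law on any $m$ records has density at most $e^{\epsilon m}$ with respect to the output law on the empty dataset. Hence the mutual information satisfies $I(D;\hat f)\le\epsilon m$.

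Fix $S$ of size $s\ge1$, and let $B=A_SA_S^\top+\tau^2I$. In (M2), put $w=A_Sc^*+\tau\xi'$, with fresh standard Gaussian noise $\xi'$. Then $w\sim\mathcal N(0,B)$ and $I(w;\hat f)\le\epsilon m$. Also $\mathbb E(w_i-\hat f(x_i))^2=\tau^2+\mathcal E_i$. Bounding the conditional entropy of each coordinate by that of a Gaussian gives

$$\ln\det B\le2\epsilon m+\sum_{i\in S}\ln(\tau^2+\mathcal E_i).\tag{10}$$

Successive Schur complements give

$$\ln\det B=\sum_{i\in S}\ln\big(\tau^2+P^2_{S\cap[i-1]}(x_i)\big).$$

Now average over $S\sim\mathrm{Sub}(q)$. The event $i\in S$ is independent of $S\cap[i-1]$, and $P^2_{S\cap[i-1]}\ge P_S^2$. Dividing (10) by $qm$ proves the bound for (M2).

For (M1), let $u$ be uniform on $[-s^{-1/2},s^{-1/2}]^s$. Put

$$c^*=A_S^\top B^{-1/2}u,\qquad y=Ac^*,\qquad w=B^{1/2}u=A_Sc^*+\tau^2B^{-1/2}u.$$

Then $\|c^*\|\le1$, and $w$ has entropy $\frac12\ln\det B+\frac s2\ln\frac4s$. Each coordinate of $\tau^2B^{-1/2}u$ has second moment at most $\tau^2/(3s)$. Thus

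$$\mathbb E(w_i-\hat f(x_i))^2\le\frac2{3s}(\tau^2+3m\mathcal E_i).$$

The same entropy argument gives (10), with $\tau^2+\mathcal E_i$ replaced by $\frac{\pi e}3(\tau^2+3m\mathcal E_i)$. This is at most $9m(\tau^2+\mathcal E_i)$. Average over $S$ as before. ∎

**Proposition 11 (The rate is optimal).** Fix $C_0\ge1$, and let $\tau$ be sufficiently small in terms of $C_0$. Suppose that for every design in (M2), some $\epsilon$-DP mechanism has error at most $C_0\,\mathbb E_{S\sim\mathrm{Sub}(q)}P_S^2(a)$ for all $a$. Then $q=O(\epsilon/\ln(1/\tau))$.

*Proof.* Take $N=\lceil\ln(1/\tau)\rceil$ and $m=\lceil CN/q\rceil$, where $C$ is a large absolute constant. Draw the $a_i$ independently and uniformly from $\{\pm N^{-1/2}\}^N$.

An $s\times N$ random sign matrix has least singular value at least $\sqrt s-C'(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C'$ [31, Theorem 4.6.1]. Together with a Chernoff bound for $|S|$, this gives $\sum_{i\in S}a_ia_i^\top\succeq I$ except with probability $3e^{-2N}\le3\tau^2$. So some realization of the design satisfies

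$$\frac1N\sum_{l=1}^N\mathbb EP_S^2(e_l)\le4\tau^2.$$

On the other hand, $I(c^*;\hat c)\le\epsilon m$ and the Gaussian entropy bound give

$$\frac1N\,\mathbb E\|\hat c-c^*\|^2\ge e^{-2\epsilon m/N}\ge e^{-4C\epsilon/q}.$$

Hence $e^{-4C\epsilon/q}\le4C_0\tau^2$, which proves the claim. ∎

## 5 Discussion

Theorem 5 turns any bound on the power function or the posterior variance of a random subsample into a guarantee under pure differential privacy. The geometric mean supplies both halves of the argument. Its monotonicity and determinant identity give privacy, and its Hölder inequality gives accuracy in all directions at once.

The results have three limitations.

1. Algorithm 2 is not efficient. We do not know whether its guarantee can be achieved in polynomial time, even under approximate DP.
2. In (M1) and (M3), the benchmark is the worst-case risk at each point. Its integral can exceed the minimax $L^2$ risk, because the worst target varies with the point. There is no such gap in (M2).
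3. Theorem 10 is an averaged statement, and it is informative when prediction errors exceed $\tau$. Below the noise level, or at an exceptional test point, privacy may cost less than subsampling.

## Appendix

### A. Proof of Theorem 5 for (M2) and (M3)

**Step 1: Gaussian coordinates.** In Algorithm 2 the matrices $M_T$ depend only on the inputs, and $\langle b_i,z\rangle=y_i$ for all $i$.

Any other $z'$ satisfying these equations gives the same algorithm. Indeed, $(0,z-z')$ is orthogonal to every $v_i$, so it lies in the kernel of $M_T-I$ by Lemma 2(d). Thus (7) is unchanged, and (7) determines the joint law of $(T,\hat c)$.

In (M2) we may therefore take $z=(c^*,\xi)\sim\mathcal N(0,I_{N+m})$. Lemma 6 applies with $U=[I_N\ \ 0]$ and $Q=[0\ \ I_m]$, and $c^*=Uz$. In particular, $\Delta_T=W_T-I$ satisfies $0\preceq\Delta_T\preceq I$.

**Step 2: the law of $z$ given $T$.** Put $Z(z)=\sum_{T'}\Pi(T')\exp(-\frac14z^\top\Delta_{T'}z)$. Given $T$, the density of $z$ is proportional to $e^{-\Psi_T}$, where

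$$\Psi_T(z)=\tfrac12\|z\|^2+\tfrac14z^\top\Delta_Tz+\ln Z(z).$$

The function

$$\tfrac14\|z\|^2+\ln Z(z)=\ln\sum_{T'}\Pi(T')\exp\big(\tfrac14z^\top(I-\Delta_{T'})z\big)$$

is convex, since it is a log-sum-exp of convex functions. Hence $\Psi_T$ is even and $\nabla^2\Psi_T\succeq\frac12I$.

The Brascamp–Lieb inequality [7, Theorem 4.1] implies that a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq\frac12I$ satisfies

$$\operatorname{Var}F\le2\,\mathbb E\|\nabla F\|^2\tag{11}$$

for all continuously differentiable $F$ of finite variance. Applying this to linear functions and using symmetry gives

$$\mathbb E[zz^\top\mid T]\preceq2I.\tag{12}$$

**Step 3: the error given $T$.** The error is

$$X=\langle a,\hat c-Uz\rangle=a^\top(R_T-U)z+a^\top H_T^{-1/2}g,$$

where $g\sim\mathcal N(0,2I)$ is independent of $(z,T)$. Given $T$, the pair $(z,g)$ has an even density to which (11) applies. By (9) and $W_T\preceq2I$, we have $\|\nabla X\|^2\le4\Gamma_T(a)$. Applying (11) to $X$ and then to $X^2$ yields

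$$\mathbb E[X^2\mid T]\le8\Gamma_T(a),\qquad\mathbb E[X^4\mid T]\le(64+256)\,\Gamma_T(a)^2=320\,\Gamma_T(a)^2.\tag{13}$$

**Step 4: the law of $T$.** Let $\nu$ be the marginal law of $T$, and suppose $T\lessdot T'$. The matrix $Y=W_T^{-1/2}W_{T'}W_T^{-1/2}-I$ is positive semidefinite. By Lemmas 3 and 6,

$$\operatorname{tr}(W_{T'}-W_T)\le2\operatorname{tr}Y\le2\big(\det(I+Y)-1\big)\le2(2^{2/3}-1)<2\ln2.$$

Jensen's inequality and (12) now give

$$\frac{\nu(T')}{\nu(T)}=\frac p{1-p}\,\mathbb E\Big[e^{-z^\top(W_{T'}-W_T)z/4}\,\Big|\,T\Big]\ge\frac p{1-p}\,e^{-\operatorname{tr}(W_{T'}-W_T)/2}\ge\frac p{2(1-p)}.$$

Thus each event $\{i\in S_j\}$ has conditional probability at least $p/2$, given all the other membership indicators. The same bound holds given any subset of those indicators.

Reveal the indicators one at a time, using independent uniform variables. This couples $T\sim\nu$ with independent sets $S_j^-\sim\mathrm{Sub}(p/2)$ such that $S_j^-\subseteq S_j$. Since $\Gamma_T(a)$ decreases as the sets grow, (8) and (13) give

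$$\mathbb EX^2\le8V_{p/2}(a),\qquad\mathbb EX^4\le320\,V_{p/2}(a)^2.\tag{14}$$

This proves the bound for (M2).

**Step 5: a fixed target.** In (M3), the shifted labels equal $\langle b_i,z\rangle$, where

$$z=z^*+(u,\xi),\qquad z^*=\Big(c^*,\ \tau^{-1}\big(f(x_i)-\langle a_i,c^*\rangle\big)_{i\in[m]}\Big).$$

So $z\sim\mathcal N(z^*,I)$, and $\|z^*\|\le1$ by (2). After $u$ is subtracted from the output, the error is the variable $X$ of Step 3. Its conditional law given $z$ is the same as in (M2).

The likelihood ratio of $\mathcal N(z^*,I)$ to $\mathcal N(0,I)$ has second moment $e^{\|z^*\|^2}\le e$. The Cauchy–Schwarz inequality and (14) bound the mean squared error by $\sqrt{320e}\,V_{p/2}(a)\le30V_{p/2}(a)$. ∎

### B. Proof of Corollary 7

We use a spectral approximation argument as in [2]. Fix $x$, and list the $m$ inputs followed by $m$ copies of $x$. Let $K$ and $\hat K$ be the Gram matrices of these $2m$ points for $k$ and for $\phi$. Let $\bar y$ be the vector of values of $f$ at these points.

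The matrix

$$(K+\tau^2I)^{-1/2}(\hat K+\tau^2I)(K+\tau^2I)^{-1/2}$$

has mean $I$. It is a sum of $n$ independent positive semidefinite matrices, each of norm at most $\beta=3m/(n\tau^2)$. By the matrix Chernoff bound [30], its least eigenvalue is below $\frac12$ with probability at most $2m\,e^{-1/(8\beta)}\le\tau^2/m$.

Outside this event,

$$\min_c\big\{\|c\|^2+\tau^{-2}\|\bar y-\bar Ac\|^2\big\}=\bar y^\top(\hat K+\tau^2I)^{-1}\bar y\le2\,\bar y^\top(K+\tau^2I)^{-1}\bar y\le2\|f\|_\rho^2\le1,$$

where $\bar A$ is the feature matrix of the $2m$ points. The minimizer $c^*$ therefore represents $f$, and it satisfies $(f(x)-\langle\phi(x),c^*\rangle)^2\le\tau^2/m$.

Let $\hat V_p$ denote the benchmark for $\phi$. Clipping does not increase the error, and it bounds the squared error by $4$ on the exceptional event. Theorem 5 gives

$$\mathbb E|\hat f(x)-f(x)|^2\le8\,\mathbb E_\omega\hat V_p(x)+6\tau^2/m.$$

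By (3), $P_S^2(x)$ is a minimum of affine functions of the kernel. Since $\mathsf m$ is increasing and concave, Jensen's inequality gives $\mathbb E_\omega\hat V_p(x)\le V_p(x)$.

Finally, $k(x,x)=1$ implies $P_S^2(x)\ge(1+m/\tau^2)^{-1}\ge\tau^2/(2m)$. So the last term is at most $12V_p(x)$, and the total is at most $20V_p(x)$. For noisy labels, the same argument gives $(60+12)V_{p/2}(x)$. ∎
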